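# The Instance-Optimal Communication Cost of Private Channel Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

With shared randomness, a user can convey the output of a private mechanism in far fewer bits than the output contains. The server then sees the message and the shared randomness, and this view must also be private. We determine the expected length of the best exact code for every mechanism on a finite domain and every neighbor relation, at every pure privacy budget above that of the mechanism. Up to an additive term logarithmic in the input length and in the inverse privacy slack, it equals the least expected pointwise maximal leakage of a private refinement of the mechanism. The same formula governs approximate and Rényi privacy, up to an arbitrarily small change of budget. The code selects among shared candidates with softmax weights whose self-normalization bias is removed in closed form. We evaluate the formula for randomized response, the geometric mechanism, and all locally private mechanisms. It can exceed the mutual information by an amount linear in the input length.

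## 1 Introduction

In private federated learning, a user with data $X$ reports a randomized output $Z$. Channel simulation replaces $Z$ by a short message from which the server generates a sample with exactly the same law. Exactness keeps every guarantee that depends on this law, such as unbiasedness or Gaussian noise. Without a privacy constraint, the optimal expected length is the mutual information $I(X;Z)$, up to a logarithmic term [7, 9].

A short message can reveal more than the sample it encodes. The strongest general result we know is the Poisson private representation (PPR) of Liu et al. [10]. For any $\alpha>1$, it simulates an $\varepsilon$-private mechanism with a $2\alpha\varepsilon$-private view, at a length close to $I(X;Z)$. It gives no code for pure budgets between $\varepsilon$ and $2\varepsilon$, and the lower bound $I(X;Z)$ ignores privacy. This leaves the basic question open: *how long must the message be for a given mechanism and a given budget?*

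Randomized response shows that mutual information is not the answer. Apply it with $\varepsilon=1$ to each of $m$ uniform bits, and require the view to be $(1+c/m)$-private for the change of one bit. Our results give the following limits for the optimal length per input bit.

| slack $c$ | $c\to0$ | 1 | 10 | 100 | $c\to\infty$ |
|---|---|---|---|---|---|
| nats per bit | 0.380 | 0.347 | 0.204 | 0.121 | 0.111 |

Only the last entry is the mutual information.

Our code starts from an idea of Zhang et al. [17], developed for drifting generative models. They cancel the leading bias of a minibatch softmax average with a closed-form, in-batch adjustment whose weights remain a probability vector. Such weights can serve as an encoder. They also stay within a factor close to one of the softmax weights, so they barely change the privacy loss. We continue the correction to all orders and obtain an exact code with this property.

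We prove three results.

1. **A formula for the cost.** The optimal length is the least expected pointwise maximal leakage of a private refinement, up to a logarithmic term (Theorem 4.4). The logarithmic dependence on the input length is necessary (Proposition 4.5).
2. **Closed forms.** We evaluate the cost for a class containing randomized response and the geometric mechanism (Theorem 5.2), and for every locally private mechanism (Theorem 5.3).
3. **Approximate privacy.** One exact code turns every $(\varepsilon,\delta)$ guarantee of a mechanism into an $(\alpha\varepsilon+\eta,\delta)$ guarantee, at length $I(X;Z)+1/(\alpha-1)$ plus logarithmic terms (Section 5.1).

### 1.1 Related Work

**Private compression.** The generic schemes of [1, 2, 5, 14] approximate the mechanism. Shah et al. [14] select a candidate with softmax weights, and use concentration of the normalizer to prove approximate privacy. They also ask how other simulation schemes affect privacy. PPR [10] is exact, and recent work still describes it as the only general exact scheme of near-optimal length [6]. Shared randomness has also been studied for particular mechanisms, including block designs [11] and randomized response [18]. We know of no earlier characterization for a given mechanism and budget.

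**Leakage and bias correction.** Pointwise maximal leakage is due to Saeidian et al. [13]. The related quantity $\log\sum_z\max_xp_x(z)$ governs fixed-length exact simulation without privacy [4]. Our union bound over inputs follows Newman [12]. First-order corrections for importance resampling go back at least to Skare et al. [15]. Our weights can be read as a Rao–Blackwellized rejection sampler in the spirit of [3], and we claim no novelty for the weight formula alone.

## 2 Preliminaries

**Mechanisms.** The input set $\mathcal X$ has $N\ge2$ elements, and $X$ has an arbitrary prior $\mu$. Logarithms are natural, lengths are in nats, and $O(\cdot)$ hides absolute constants. We call $b=\lceil\log(2N)\rceil$ the *input length*.

A mechanism has output $Z$ in a standard Borel space, with density $p_x(z)$ on input $x$. We write
$$\bar p=\sum_x\mu(x)p_x,\qquad u=\max_xp_x,\qquad U=\int u\in[1,N].$$
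For another output $W$ we write $p_x(w)$, $\bar p(w)$, $u(w)$ and $U_W$.

**Privacy.** The privacy loss of $W$ for a pair $(x,x')$ is $\ell^W=\log(p_x(W)/p_{x'}(W))$. A *requirement* $\Pi$ is any collection of constraints of the following two kinds, each with its own pair and parameters:
$$\mathbb E_x\big(1-e^{\varepsilon-\ell^W}\big)_+\le\delta,\qquad\qquad\frac1{\lambda-1}\log\mathbb E_x\,e^{(\lambda-1)\ell^W}\le\varepsilon\quad(\lambda>1).$$
These are the $(\varepsilon,\delta)$ and Rényi constraints, and both survive post-processing. The term *$\varepsilon$-DP* means the $(\varepsilon,0)$ constraint for all pairs in a fixed symmetric neighbor relation.

Let $\Pi+\eta$ be $\Pi$ with every $\varepsilon$ raised by $\eta$. If $W$ is a function of $V$ and $\ell^V\le\ell^W+\eta$ almost surely for every pair, then
$$W\text{ satisfies }\Pi\quad\Longrightarrow\quad V\text{ satisfies }\Pi+\eta.\tag{1}$$

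**Codes.** The parties share randomness $S$ independent of $X$. Given $S=s$, the user sends codeword $k$ from a prefix-free set with probability $\gamma_k(x,s)$. The server outputs a function of its *view* $(S,K)$. Any coins of the server can be included in $S$.

A code is *exact* if its output has density $p_x$ for every $x$. The cost $\mathsf C(\Pi)$ is the infimum of the expected length over exact codes whose view satisfies $\Pi$. We write $\mathsf C(\varepsilon')$ when $\Pi$ is $\varepsilon'$-DP.

## 3 The Leakage Problem

We first give a lower bound on the cost, and then reduce it to a form that a code can use.

**A lower bound.** A *refinement* of the mechanism is a channel $X\to W$ such that a fixed function of $W$ has density $p_x$ on every input $x$. We call this function $Z$ as well. Define
$$\mathcal L(X;W)=\mathbb E\log\frac{u(W)}{\bar p(W)},\qquad\Lambda(\Pi)=\inf\{\mathcal L(X;W):W\text{ is a refinement satisfying }\Pi\}.$$
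Thus $\mathcal L$ is the expected pointwise maximal leakage. Jensen's inequality gives $\mathcal L(X;W)\le\log U_W\le b$. Also,
$$\mathcal L(X;W)=I(X;W)+\mathbb E\log\frac{u(W)}{p_X(W)}.\tag{2}$$
A refinement can shrink the second term by making the true input nearly a maximum-likelihood input. Privacy limits how far this can go.

**Theorem 3.1 (Leakage bound).** $\mathsf C(\Pi)\ge\Lambda(\Pi)$.

*Proof.* The view of an admissible code is a refinement satisfying $\Pi$. Since $\gamma_k\le1$,
$$\mathcal L(X;(S,K))=\mathbb E\log\frac{\max_x\gamma_K(x,S)}{\Pr(K\mid S)}\le H(K\mid S).$$
By Kraft's inequality, $H(K\mid S)$ is at most the expected length. ∎

**One extra integer suffices.** A *labelling of height $h$* is a refinement $(Z,J)$ with $J\in\{0,\dots,h\}$ such that, for some probability density $q$,
$$p_x(z,j)\le e^jq(z)\qquad\text{for all }x,z,j.\tag{3}$$

**Lemma 3.2 (Labellings).** Every refinement $W$ can be post-processed into a labelling of height $b$ with $\mathbb EJ\le\mathcal L(X;W)+2$.

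*Proof.* Put $q(w)=\frac12\big(\bar p(w)+u(w)/U_W\big)$ and $J=\lceil\log(u(W)/q(W))\rceil$. Since $1\le u/q\le2N$, we have $0\le J\le b$. Since $q\ge\bar p/2$, we have $\mathbb EJ\le\mathcal L(X;W)+\log2+1$. On $\{J=j\}$ we have $p_x(w)\le e^jq(w)$. Taking images under $w\mapsto z$ gives (3). ∎

**What remains.** Inequality (3) suggests that about $e^j$ shared candidates suffice for label $j$. Selecting among them with softmax weights has two defects. The selected sample is biased, and the normalizer depends on $x$, which can double the privacy loss. The next section removes both.

## 4 Corrected Softmax Coding

### 4.1 Construction

Fix a labelling $W=(Z,J)$ of height $h$. For $w=(z,j)$ put
$$M=\sum_{i=0}^he^i,\qquad Q(w)=\frac{e^jq(z)}M,\qquad\theta_x(w)=\frac{p_x(w)}{e^jq(z)}\in[0,1].$$
Then $\theta_xQ=p_x/M$. A *block* consists of $n\ge2$ shared independent candidates $W_i\sim Q$. Write $\theta_i=\theta_x(W_i)$ and $T=T_x=\sum_i\theta_i$, so that $\mathbb ET=\tau:=n/M$.

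We replace the softmax weights $\sigma_i=\theta_i/T$ by
$$\boxed{\ \gamma_i=\theta_i\kappa_i,\qquad\kappa_i=\int_0^1\prod_{k\ne i}(1-t\theta_k)\,dt.\ }\tag{4}$$

To see the connection with [17], note that for $t\le1/2$ the integrand is
$$e^{-tT}\Big(1+t\theta_i-\tfrac{t^2}2\textstyle\sum_k\theta_k^2+O(t^2+t^3T+t^4T^2)\Big).$$
The range $t>1/2$ contributes $O(e^{-T/2})$. As $T\to\infty$, integration gives
$$\gamma_i=\sigma_i\Big(1+\sigma_i-\textstyle\sum_k\sigma_k^2+O(T^{-2})\Big).$$
Without the remainder, these are exactly the corrected weights of Zhang et al. The full formula has the following properties.

**Lemma 4.1 (Corrected weights).** Let $\pi=(1-1/M)^n\le e^{-\tau}$, and let $n_j$ be the number of candidates with label $j$.

1. $0\le\kappa_i\le1$ and $\sum_i\gamma_i=1-\prod_i(1-\theta_i)\in[1-e^{-T},1]$.
2. If $T>1$, then $1/(T+1)\le\kappa_i\le1/(T-1)$.
3. $\mathbb E[\kappa_1\mid W_1]=(1-\pi)/\tau$.
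4. $\mathbb E[\kappa_1(n_j-1)\mid W_1=(z,j)]\le e^j$.

*Proof.* For (1), integrate the derivative of $\prod_i(1-t\theta_i)$ over $[0,1]$.

For (2), let $B$ be a sum of independent Bernoulli$(\theta_k)$ variables over $k\ne i$. The integrand is $\mathbb E(1-t)^B$, so $\kappa_i=\mathbb E[1/(1+B)]\ge1/(1+T)$ by Jensen's inequality. The integrand is also at most $e^{-t(T-1)}$.

For (3), independence gives $\int_0^1(1-t/M)^{n-1}dt=(1-\pi)/\tau$.

For (4), write $n_j-1$ as a sum of $n-1$ indicators, each of mean $e^j/M$. In each term, bound the factor of the corresponding candidate by one. This gives
$$(n-1)\frac{e^j}M\int_0^1(1-t/M)^{n-2}dt\le e^j.\qquad∎$$

**The basic code.** The parties share a sequence of independent blocks. In each block the user selects candidate $i$ with probability $\gamma_i$, and otherwise moves to the next block. The message contains the block number, the selected label, and the candidate's position among those with that label.

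### 4.2 Formal Guarantees

The basic code is already exact, and it is private up to a small failure probability. This first result does not use finiteness of $\mathcal X$.

**Proposition 4.2 (Basic code).** For $\tau\ge2$, the basic code simulates $W$ exactly, with expected length at most
$$\mathbb EJ+\log(2+\mathbb EJ)+\log\tau+O(1).$$
Given $\eta,\delta'\in(0,1]$, one can take $\tau=O(\eta^{-2}\log(2/\delta'))$ so that every $(\varepsilon,\delta)$ constraint met by $W$ becomes an $(\varepsilon+\eta,\delta+\delta')$ constraint met by the view.

*Proof.* By Lemma 4.1(3), one block produces $w$ with density
$$nQ(w)\theta_x(w)\frac{1-\pi}\tau=(1-\pi)p_x(w).$$
The blocks are independent, so the code is exact.

The block number costs $O(1)$ in unary. A Shannon code for the geometric law of mean $1+\mathbb EJ$ encodes the label at cost $\log(2+\mathbb EJ)+O(1)$. Given that $(z,j)$ is selected, Lemma 4.1(3) and (4) bound the mean of $n_j$ by $1+\tau e^j/(1-\pi)\le3\tau e^j$. By Jensen's inequality, the position costs at most $\mathbb EJ+\log\tau+O(1)$.

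For privacy, put $\xi=\eta/10$ and assume $\xi\tau\ge2$. Call a block *balanced for $x$* if $|T_x-\tau|\le\xi\tau$. Bernstein's inequality for $\theta_2+\dots+\theta_n$, at deviation $\xi\tau/2$, gives
$$\Pr(\text{not balanced for }x\mid W_1)\le2e^{-\xi^2\tau/12}.\tag{5}$$
If the block is balanced for both $x$ and $x'$, Lemma 4.1(2) gives
$$\frac{\kappa_i(x)}{\kappa_i(x')}\le\frac{1+3\xi/2}{1-3\xi/2}\le e^{\eta/2}.\tag{6}$$
Hence $\ell^{(S,K)}\le\ell^W+\eta$ whenever the first block is balanced for both inputs and produces the output. This fails with probability at most $4e^{-\xi^2\tau/12}+e^{-\tau}$, which is at most $\delta'$ for the stated $\tau$. ∎

On a finite domain, the failure probability can be removed.

**Theorem 4.3 (Pointwise privacy).** For every labelling $W=(Z,J)$ and every $\eta\in(0,1]$, there is an exact code for $W$ such that $\ell^{(S,K)}\le\ell^W+\eta$ almost surely, for all pairs of inputs. Its expected length is at most
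$$\mathbb EJ+\log(2+\mathbb EJ)+2\log\frac1\eta+\log\Big(b+\log\frac1\eta\Big)+O(1).$$

The proof uses a single block, and only when it is balanced for every input. Because the weights are corrected, this changes the output density by an exponentially small relative amount. A rarely used fallback supplies the difference. The details are in Appendix A.1.

We can now state the main result. For $\varepsilon'>\varepsilon$, write $\Delta=\varepsilon'-\varepsilon$ and $\Delta_1=\min(\Delta,1)$.

> **Theorem 4.4 (Cost of exact private simulation).**
>
> **(a)** If the mechanism satisfies $\Pi$ and $\eta\in(0,1]$, then
> $$\Lambda(\Pi+\eta)\le\mathsf C(\Pi+\eta)\le\Lambda(\Pi)+O(\log(b/\eta)).$$
>
> **(b)** If the mechanism is $\varepsilon$-DP for some neighbor relation, then for every $\varepsilon'>\varepsilon$,
> $$\Lambda(\varepsilon')\le\mathsf C(\varepsilon')\le\Lambda(\varepsilon')+O(\log(b/\Delta_1)).$$

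*Proof.* The lower bounds are Theorem 3.1. The upper bound in (a) follows from Lemma 3.2 and Theorem 4.3.

For (b), take any $\varepsilon'$-DP labelling of height $h=O(b)$. Lemma A.1 turns it into an $(\varepsilon'-\eta)$-DP labelling with $\eta=\Delta_1^2/(4(h+2)^2)$, and raises $\mathbb EJ$ by at most 3. Theorem 4.3 and (1) then give
$$\mathsf C(\varepsilon')\le\mathbb EJ+O(\log(b/\Delta_1)).\tag{7}$$
Apply (7) to the labellings of Lemma 3.2 and take the infimum. ∎

The order of the error in $b$ cannot be improved.

**Proposition 4.5 (The logarithm is needed).** There are $(\log4)$-DP mechanisms and priors, with $b\to\infty$, such that $\Lambda(\log6)\le1$ and $\mathsf C(\log6)=\Omega(\log b)$.

The proof is in Appendix A.3.

### 4.3 Computing the Cost

Suppose the output set $\mathcal Z$ is finite. Condition (3), the marginal constraints and $\varepsilon'$-DP are all linear in the variables $p_x(z,j)$ and $q(z)$. Minimizing $\mathbb EJ$ over $\varepsilon'$-DP labellings of height $b$ is therefore a linear program with $O(N|\mathcal Z|b)$ variables. By Theorem 3.1, Lemma 3.2 and (7), its value is within $O(\log(b/\Delta_1))$ of $\mathsf C(\varepsilon')$.

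## 5 Closed Forms

The proofs of the three theorems in this section are in Appendix B.

### 5.1 A Bound for Every Mechanism

Let $D=\log(u(Z)/p_X(Z))$ be the gap between the largest log-likelihood and that of the true input. For $\alpha>1$ put
$$\Psi_\alpha=I(X;Z)+\mathbb E\,\frac{1-e^{-(\alpha-1)D}}{\alpha-1}\ \le\ I(X;Z)+\frac1{\alpha-1}.$$

**Theorem 5.1 (Universal labelling).** Every mechanism has a labelling of height $\lceil\log(2U)\rceil\le b$ with $\mathbb EJ\le\Psi_\alpha+3$. Whenever the mechanism meets an $(\varepsilon,\delta)$ constraint with $\varepsilon\ge0$, this labelling meets the corresponding $(\alpha\varepsilon,\delta)$ constraint.

The labelling adapts the power-law weights of PPR. Together with Theorem 4.3, it gives an exact $(\alpha\varepsilon+\eta,\delta)$-private code of length $\Psi_\alpha+O(\log(b/\eta))$. The corresponding guarantee of PPR is $(2\alpha\varepsilon,2\delta)$ [10, Theorem 4.6].

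The proof needs only an integrable function $u$ that dominates all the densities. It therefore also covers infinite domains, such as the Gaussian mechanism on a ball. There, Proposition 4.2 gives an exact $(\alpha\varepsilon+\eta,\delta+\delta')$-private code of length
$$\Psi_\alpha+\log(2+\Psi_\alpha)+2\log(1/\eta)+\log\log(2/\delta')+O(1).$$
To avoid doubling $\varepsilon$, the bounds of [10, Theorems 4.3 and 4.8] need an overhead of order $\log(1/\delta')/(\delta'\eta^2)$.

### 5.2 Randomized Response and the Geometric Mechanism

Call an $\varepsilon$-DP mechanism with $\varepsilon>0$ *steep* if, whenever $0<p_x(z)<u(z)$, some neighbor $x'$ of $x$ has $p_{x'}(z)=e^\varepsilon p_x(z)$. Coordinatewise randomized response is steep for Hamming neighbors. So is the geometric mechanism $p_x(z)\propto e^{-\varepsilon\|x-z\|_1}$ on $\mathbb Z^d$, with inputs in a box and neighbors at $\ell_1$ distance one.

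**Theorem 5.2 (Steep mechanisms).** For a steep mechanism and $\varepsilon'=\alpha\varepsilon$,
$$|\mathsf C(\varepsilon')-\Psi_\alpha|\le\varepsilon+O(\log(b/\Delta_1)).$$

Consider randomized response on $m$ uniform bits, with flip probability $f=1/(1+e^\varepsilon)$. Here $D/\varepsilon$ is Binomial$(m,f)$. Writing $H$ for the binary entropy,
$$\mathsf C(\varepsilon+\Delta)=m(\log2-H(f))+\frac\varepsilon\Delta\Big(1-(1-f+fe^{-\Delta})^m\Big)\pm O\Big(\varepsilon+\log\frac{2m}{\Delta_1}\Big).$$
At $\Delta=c/m$, the cost per bit tends to
$$\log2-H(f)+\varepsilon\,\frac{1-e^{-cf}}c,$$
which gives the table in the introduction. For fixed $\varepsilon$ and $1/m\ll\Delta\ll1/\log m$, the excess over the mutual information is $(1+o(1))/(\alpha-1)$. The term $1/(\alpha-1)$ in Section 5.1 is thus sharp, including its constant.

### 5.3 Local Privacy

Now let all pairs of inputs be neighbors, and let the mechanism be $\varepsilon$-DP. Then $U\le e^\varepsilon$. For $\varepsilon'>\varepsilon$ define
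$$L=Ue^{-\varepsilon'}<1,\qquad r_x=\frac{p_x-e^{-\varepsilon'}u}{1-L}.$$
Each $r_x$ is a probability density. Let $I_r$ be the mutual information of the channel $r$ under $\mu$.

**Theorem 5.3 (Local mechanisms).**
$$\mathsf C(\varepsilon')=L\log U+(1-L)I_r\pm O(\log(b/\Delta_1)).$$

Privacy forces each user to spend probability $L$ on messages that provide cover for all other inputs. These cost $\log U$ on average. The remaining probability is compressed at its information rate.

## 6 Conclusion

Under a privacy constraint, the cost of exact channel simulation is the least expected pointwise maximal leakage of a private refinement, up to logarithmic terms. Softmax selection attains this cost once its self-normalization bias is corrected. The formula gives explicit trade-offs between privacy and communication for steep mechanisms and for all local ones.

## A Proofs for Section 4

### A.1 Proof of Theorem 4.3 (Pointwise Privacy)

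We use one published result [16]. *Let $\nu$ be a probability measure on a standard Borel space, and let $g_1,\dots,g_N$ be bounded measurable functions. Then $\nu$ is a mixture of probability measures that have at most $N+1$ atoms and give each $g_i$ the same integral as $\nu$.* On a finite space, this is the decomposition of a point of a polytope into vertices.

**Step 1. Parameters.** Put $\xi=\eta/10$ and $\beta=1/N$. Let $G$ be the event that a block is balanced for every input. By (5),
$$\Pr(G^c\mid W_1)\le2Ne^{-\xi^2\tau/12}.$$
Choose $n=\lceil AM\eta^{-2}\log(2N/\eta)\rceil$ with $A$ a large absolute constant. Then $\xi\tau\ge2$ and
$$2e^{-\tau/2}+\tau\Pr(G^c\mid W_1)\le\xi\beta.\tag{8}$$

**Step 2. The main branch.** The parties share one block and an independent coin with heads probability $\beta$. If $G$ holds and the coin shows tails, the user selects candidate $i$ with probability $\gamma_i/\Gamma$, where $\Gamma=\sum_k\gamma_k$. Whether this branch is used does not depend on $x$. On $G$ we have $T\ge\tau/2$, so Lemma 4.1(1) and (8) give
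$$1\le1/\Gamma\le1+\xi\beta.\tag{9}$$

This branch produces $w$ with density $p_x(w)a_x(w)$, where
$$a_x(w)=(1-\beta)\,\tau\,\mathbb E[\kappa_1\mathbf 1_G/\Gamma\mid W_1=w].$$
By Lemma 4.1(3) and (9), $a_x\le(1-\beta)(1+\xi\beta)$. Since $\kappa_1\le1$,
$$a_x(w)\ge(1-\beta)\big(1-e^{-\tau}-\tau\Pr(G^c\mid W_1=w)\big)\ge(1-\beta)(1-\xi\beta).$$
Hence
$$(1-\xi)\beta\le1-a_x(w)\le(1+\xi)\beta.\tag{10}$$

**Step 3. The fallback.** The main branch is skipped with probability $\rho=\beta+(1-\beta)\Pr(G^c)\le2/N$. Since $\int p_xa_x=1-\rho$, (10) shows that
$$f_x=p_x(1-a_x)/\rho$$
is a probability density.

Apply the cited result to the measure with density $\bar f=N^{-1}\sum_xf_x$ and the functions $f_x/\bar f$, each of which has integral one. Draw a component $\sum_kc_k\delta_{w_k}$ of the mixture with shared randomness. The user sends $k$ with probability $c_kf_x(w_k)/\bar f(w_k)$, and the server outputs $w_k$. These probabilities sum to one, and the output has density $f_x$.

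The two branches together produce the density $p_xa_x+\rho f_x=p_x$, so the code is exact.

**Step 4. Privacy.** Fix the shared randomness and a message with output $w$. The probability of that message is $p_x(w)$ times a positive factor. In the main branch, the factor depends on $x$ only through $\kappa_i/\Gamma$. By (6) and (9), it varies by a ratio of at most $e^{\eta/2}(1+\xi)\le e^\eta$. In the fallback, it depends on $x$ only through $1-a_x(w)$. By (10), it varies by a ratio of at most $(1+\xi)/(1-\xi)\le e^\eta$. Thus $\ell^{(S,K)}\le\ell^W+\eta$.

**Step 5. Length.** By (9), $(1-\beta)\mathbf 1_G\gamma_i/\Gamma\le\gamma_i$. With the same codewords, the main branch therefore costs no more than the basic code. The fallback adds $O(\rho\log(N+1))=O(1)$. Proposition 4.2 and the choice of $\tau$ give the stated bound. ∎

### A.2 Making Room in the Budget

**Lemma A.1.** Let the mechanism be $\varepsilon$-DP, and let $(Z,J)$ be an $\varepsilon'$-DP labelling of height $h$, where $\varepsilon'>\varepsilon$. Put $H=h+2$. There is a labelling $(Z,J')$ of height $H$ that is $(\varepsilon'-\Delta_1^2/(4H^2))$-DP and has $\mathbb EJ'\le\mathbb EJ+3$.

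*Proof.* Put $s=\Delta_1/(4H^2)$ and $\phi_j=\Pr(J=j\mid x,z)$. By concavity,
$$1\le\Sigma:=\sum_{j=0}^h\phi_j^{1-s}\le(h+1)^s\le1+sh.$$
Given $(x,z)$, let $J'=j+1$ with probability $(1-1/H)\phi_j^{1-s}$. Give the remaining probability to $J'=H$. This remainder is $1-(1-1/H)\Sigma$, and it lies in $[(1-\Delta_1/4)/H,\ 1/H]$.

*Condition (3).* Summing (3) over $j$ gives $p_x(z)\le e^{h+1}q(z)$, which handles label $H$. The density at label $j+1$ is
$$(1-1/H)\,p_x(z,j)^{1-s}p_x(z)^s\le e^{j+s(h+1)}q(z)\le e^{j+1}q(z).$$

*Privacy.* By the same formula, the loss between neighbors at label $j+1$ is at most $(1-s)\varepsilon'+s\varepsilon\le\varepsilon'-s\Delta_1$. At label $H$ it is at most
$$\varepsilon-\log(1-\Delta_1/4)\le\varepsilon+\Delta_1/2\le\varepsilon'-s\Delta_1.$$

*Mean.* Since $\phi_j^{1-s}\ge\phi_j$,
$$\mathbb E[J'\mid x,z]\le\sum_j(j+1)\phi_j+(h+1)(\Sigma-1)+1\le\mathbb E[J\mid x,z]+3.\qquad∎$$

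### A.3 Proof of Proposition 4.5 (The Logarithm Is Needed)

Let the output set be $[m]$, with $m\ge4$ even. There are three kinds of inputs.

- Input $o$ has uniform output.
- Each set $A\subset[m]$ of size $m/2$ is an input. It gives mass $1/(3m)$ to each point of $A$ and $5/(3m)$ to each other point.
- Each $z\in[m]$ is an input. It gives mass $1/(12m)$ to $z$ and spreads the rest evenly. The other masses then lie in $[1/m,4/(3m)]$.

The neighbors of $A$ are $o$ and the elements of $A$, and there are no other neighboring pairs. The mechanism is $(\log4)$-DP, $b=\Theta(m)$, and $\Lambda(\log6)\le\log U=\log(5/3)$. Take any prior with $\mu(o)\ge1/2$.

Consider an exact $(\log6)$-DP code, and let $z_k(s)$ be the output for message $k$. For each $s$, call the $m/2$ shortest codewords *short*. Choose an input $A(s)$ that contains their outputs. Let $d(s)$ be the probability that input $o$ sends a codeword that is not short. Applying privacy twice,
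$$\sum_k\gamma_k(z_k(s),s)\ge\frac16\sum_{k\text{ short}}\gamma_k(A(s),s)\ge\frac{1-6d(s)}6.$$
By exactness, the left side has mean $\sum_zp_z(z)=1/12$. Hence $\mathbb E\,d(S)\ge1/12$. By Kraft's inequality, every codeword that is not short has length at least $\log(m/2)$. The expected length is therefore at least $\frac1{24}\log(m/2)$. ∎

## B Proofs for Section 5

We use the following fact twice. Since $\log t\le t/e$, any probability densities $p$ and $q$ satisfy
$$\int p\,\big(\log(p/q)\big)_+\le\int p\log(p/q)+1/e.\tag{11}$$

### B.1 Proof of Theorem 5.1 (Universal Labelling)

**Step 1. The label.** Put $q=\frac12(\bar p+u/U)$, $\imath_x=\log(p_x/q)$ and $\imath^*=\log(u/q)\in[0,\log(2U)]$. Let $B$ be independent noise with density
$$c\min(e^t,e^{-(\alpha-1)t}),\qquad c=1-1/\alpha.$$
Set $Y=\imath_x(Z)+B$ and $J=\lceil\min(Y,\imath^*(Z))\rceil_+$. The pair $(Z,Y)$ has density $q(z)F(\imath_x(z),y)$, where
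$$F(\imath,y)=c\,e^y\min(1,e^{\alpha(\imath-y)}),\qquad\int F(\imath,y)\,dy=e^\imath.$$

If $j<\imath^*(z)$, then $J=j$ implies $Y\le j$, so $p_x(z,j)\le e^jq(z)$. If $j\ge\imath^*(z)$, then $p_x(z,j)\le u(z)\le e^jq(z)$. Thus (3) holds.

**Step 2. The mean.** We have $J\le1+(\imath_X(Z))_++\min(B_+,D)$. By (11) and $q\ge\bar p/2$, the second term has mean at most $I(X;Z)+\log2+1/e$. For $t\ge0$ we have $\Pr(B>t)\le e^{-(\alpha-1)t}$. Integrating this over $[0,D]$ bounds the third term and gives $\mathbb EJ\le\Psi_\alpha+3$.

**Step 3. Privacy.** The function $\log F$ is nondecreasing and $\alpha$-Lipschitz in $\imath$. With $\tilde\imath=\min(\imath_x,\imath_{x'}+\varepsilon)$, we therefore have $F(\tilde\imath,y)\le F(\imath_x,y)$ and $F(\tilde\imath,y)\le e^{\alpha\varepsilon}F(\imath_{x'},y)$. So
$$\int\big(F(\imath_x,y)-e^{\alpha\varepsilon}F(\imath_{x'},y)\big)_+dy\le e^{\imath_x}-e^{\tilde\imath}=\frac{(p_x-e^\varepsilon p_{x'})_+}q.$$
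Integrating against $q$ shows that $(Z,Y)$ meets the $(\alpha\varepsilon,\delta)$ constraint. So does its post-processing $(Z,J)$. ∎

### B.2 Proof of Theorem 5.2 (Steep Mechanisms)

The upper bound follows from Theorem 5.1 and (7).

For the lower bound, let $W$ be an $\varepsilon'$-DP refinement and put $Y=\log(u(W)/p_X(W))\ge0$. By (2) and data processing,
$$\mathcal L(X;W)\ge I(X;Z)+\mathbb EY.$$

Condition on $X=x$ and $Z=z$. Steepness gives a path of neighbors $x=x_0,\dots,x_r$ with $p_{x_j}(z)=e^{\varepsilon j}p_x(z)$ and $\varepsilon r=D$. Let $R_j=p_{x_j}(W)/p_x(W)$. Privacy gives $R_j\le e^{\varepsilon'j}$, and $R_j\le e^Y$ by definition. The laws of $W$ under $x$ and $x_j$ are equivalent, so the conditional mean of $R_j$ is the likelihood ratio of $z$, namely $e^{\varepsilon j}$.

Splitting on the event $\{Y+\log b>\varepsilon j\}$ gives
$$e^{\varepsilon j}\le\frac{e^{\varepsilon j}}b+e^{\varepsilon'j}\Pr(Y+\log b>\varepsilon j\mid x,z).$$
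This probability is therefore at least $(1-1/b)e^{-\Delta j}$. Summing over $j$,
$$\mathbb E[Y+\log b\mid x,z]\ge\Big(1-\frac1b\Big)\varepsilon\sum_{j=1}^re^{-\Delta j}\ge\varepsilon\int_0^re^{-\Delta t}dt-\varepsilon-\frac Db.$$
The first term on the right equals $(1-e^{-(\alpha-1)D})/(\alpha-1)$. By (2), $\mathbb ED\le\mathcal L(X;Z)\le b$. Averaging over $(X,Z)$ gives
$$\mathcal L(X;W)\ge\Psi_\alpha-\varepsilon-1-\log b.$$
Theorem 3.1 completes the proof. ∎

### B.3 Proof of Theorem 5.3 (Local Mechanisms)

Write $a=e^{-\varepsilon'}$ and $\bar r=\sum_x\mu(x)r_x$.

**Step 1. Upper bound.** We refine the mechanism to one with two likelihood levels, as in the staircase mechanisms of [8]. Put $s_x=(p_x-au)/(1-a)\in[0,u]$. Let $(Z,Y)$ have density
$$a+(1-a)\mathbf 1\{y\le s_x(z)\}\qquad\text{on }0\le y\le u(z).\tag{12}$$
Its $Z$-marginal is $p_x$. It takes only the values $a$ and $1$, so it is $\varepsilon'$-DP. Define
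$$J=1+\big\lceil\log\min\big(U,\,Y/\bar r(Z)\big)\big\rceil_+,\qquad q=\tfrac12(\bar r+u/U).$$

If $e^{j-1}<U$, then $J=j$ forces $Y\le e^{j-1}\bar r(z)$, so $p_x(z,j)\le e^{j-1}\bar r(z)$. Otherwise $p_x(z,j)\le u(z)\le e^{j-1}u(z)/U$. In both cases (3) holds, and the height is at most $b+1$.

The first summand of (12) has mass $L$, and on it $J\le2+\log U$. The second has mass $1-L$. On it, $Z$ has density $r_x$. Moreover $Y\le s_x(Z)\le r_x(Z)$, because $L\ge a$. Hence $J\le2+(\log(r_x/\bar r))_+$ there. By (11),
$$\mathbb EJ\le L\log U+(1-L)I_r+3.$$
Now apply (7).

**Step 2. Lower bound.** Let $W$ be an $\varepsilon'$-DP refinement. The image of the measure with density $u(w)$ under $w\mapsto z$ dominates every $p_x(z)$, and hence dominates $u(z)$. Multiplying $u(w)$ by a suitable function of $z$ with values in $[0,1]$ therefore gives a function $v(w)\le u(w)$ whose image is exactly $u(z)$.

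Privacy gives $p_x(w)\ge av(w)$. Thus
$$r_x(w)=\frac{p_x(w)-av(w)}{1-L}$$
is a refinement of the channel $r$. Using $u(w)\ge v(w)$ and $u(w)\ge(1-L)r_x(w)$,
$$\mathcal L(X;W)\ge a\int v(w)\log\frac{v(w)}{\bar p(w)}+(1-L)\sum_x\mu(x)\int r_x(w)\log\frac{(1-L)r_x(w)}{\bar p(w)}.$$

Since $\int v=U$, the log-sum inequality bounds the first term below by $aU\log U=L\log U$. The average divergence of a channel from any fixed law is at least its mutual information. By data processing, the second term is therefore at least
$$(1-L)\big(I_r+\log(1-L)\big)\ge(1-L)I_r-1/e.$$
Theorem 3.1 completes the proof. ∎

## C Limitations

Our results concern communication only. The codes may examine exponentially many candidates, and they use unlimited shared randomness. The code of Theorem 4.3 requires the server to know the mechanism, which PPR does not. The two-sided characterization assumes a finite domain. For infinite domains we prove only the upper bound of Section 5.1. Theorem 4.4(b) also excludes the endpoint $\varepsilon'=\varepsilon$.
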